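# Optimal convergence rate of the expected eigenvector empirical spectral distribution of large dimensional sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvector empirical spectral distribution (VESD) of a sample covariance matrix is its spectral measure at a fixed unit vector. We prove that the Kolmogorov distance between the expected VESD and the Marčenko–Pastur law is $O(N^{-1})$, uniformly in the vector, when the entries are independent with bounded fourth moments. The ratio of the dimension $n$ to the sample size $N$ may lie anywhere in a compact subset of $(0,\infty)$, including at or near 1. This rate cannot be improved, and for i.i.d. entries it holds if and only if the fourth moment is finite. Under $2+\gamma$ moments the distance is bounded by a truncated fourth moment. For i.i.d. entries with infinite fourth moment, this bound gives the exact order for every unit vector.

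## 1. Introduction and main results

Let $X=(X_{i\alpha})$ be an $n\times N$ matrix of independent complex random variables with mean 0 and variance 1, and let $S_n=XX^*/N$. Write $\lambda_1,\dots,\lambda_n$ for its eigenvalues and $w_1,\dots,w_n$ for corresponding orthonormal eigenvectors. The empirical spectral distribution (ESD) is $F^{S_n}(t)=n^{-1}\sum_i \mathrm I(\lambda_i\le t)$. It is approximated by the Marčenko–Pastur law $F_y$ with $y=n/N$ [11]. This law has an atom of size $(1-1/y)_+$ at 0 and the density
$$\frac{\sqrt{(t-a)(b-t)}}{2\pi yt}\quad\text{on }[a,b],\qquad a=(1-\sqrt y)^2,\quad b=(1+\sqrt y)^2 .$$

The study of convergence rates began with Bai [1]. Götze and Tikhomirov [8] obtained $\|\mathrm EF^{S_n}-F_y\|=O(N^{-1})$ for real entries with eight moments, where $\|\cdot\|$ is the supremum norm.

Eigenvectors enter through the VESD, which is defined for a nonrandom unit vector $x\in\mathbb C^n$ by
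$$H^{S_n}(t)=\sum_{i=1}^n|w_i^*x|^2\,\mathrm I(\lambda_i\le t)=x^*\,\mathrm I(S_n\le t)\,x .$$
Bai, Miao and Pan [2] showed that it has the same limit as the ESD. We are concerned with
$$\Delta^H=\|\mathrm EH^{S_n}-F_y\|.$$

Xia, Qin and Bai [18] considered i.i.d. entries with ten moments and $y\le1$. They proved $\Delta^H=O(N^{-1/2}a^{-3/4})$ if $a\ge N^{-1/2}$, and $\Delta^H=O(N^{-1/8})$ otherwise. The best result known to us is that of Xi, Yang and Yin [17]: $\Delta^H\le N^{-1+\varepsilon}$ for every $\varepsilon>0$ and large $N$. It requires sixth-moment tail decay, a ratio $y$ bounded away from 1, and entries that are real or satisfy $\mathrm EX_{i\alpha}^2=0$. The case $y\to1$ is left open in their Remark 1.8.

We assume that, for fixed $\sigma\in\mathbb C$, $\gamma\in(0,2]$, $M<\infty$ and $\tau>0$,
$$\mathrm EX_{i\alpha}=0,\quad \mathrm E|X_{i\alpha}|^2=1,\quad \mathrm EX_{i\alpha}^2=\sigma,\quad \mathrm E|X_{i\alpha}|^{2+\gamma}\le M,\quad \tau\le y\le \tau^{-1}.\tag{1.1}$$
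The laws of the entries may differ and may depend on $N$. Put
$$L_N=\max_{i,\alpha}\mathrm E\Big[|X_{i\alpha}|^2\min\big(1,|X_{i\alpha}|^2/N\big)\Big].$$

**Theorem 1.1.** *Suppose that the entries are independent and satisfy (1.1). There is $C=C(\sigma,\gamma,M,\tau)$ such that, for every unit vector $x\in\mathbb C^n$,*
$$\Delta^H\le CL_N\le CMN^{-\gamma/2}.$$
*In particular, $\Delta^H=O(N^{-1})$ when the fourth moments are bounded.*

**Remark 1.2.** Compared with [17], the theorem removes the factor $N^\varepsilon$, needs four moments instead of six, and is uniform across $y=1$. The paper [17] also treats diagonal population covariance matrices, which we do not consider.

**Remark 1.3.** Theorem 1.1 is equivalent to the operator norm bound
$$\sup_t\big\|\mathrm E\,\mathrm I(S_n\le t)-F_y(t)I_n\big\|\le CL_N .$$
The ESD sees only the trace of this matrix. For i.i.d. entries, exchangeability of the rows shows that its off-diagonal entries are all equal. They are therefore $O(L_N/n)$, and
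$$\|\mathrm EH^{S_n}-\mathrm EF^{S_n}\|\le \frac{CL_N}{n}\,\Big|\,\big|\textstyle\sum_i x_i\big|^2-1\Big| .$$

The next theorem shows that the rate and the moment condition are sharp.

**Theorem 1.4.** *Let the entries be i.i.d. copies of a fixed variable $X_{11}$ with mean 0 and variance 1, and let $\tau\le y\le\tau^{-1}$. There is $c>0$ such that the following hold for large $N$.*

1. *If $\mathrm E|X_{11}|^4=\infty$, then $\Delta^H\ge cL_N$ for every unit vector $x$, and $NL_N\to\infty$.*
2. *If $X_{11}$ is bounded and $\mathrm E|X_{11}|^4\ne2$, then $\Delta^H\ge c/N$ for every unit vector $x$.*
3. *If $X_{11}$ is bounded and $\mathrm E|X_{11}|^2X_{11}\neq0$, then $\|\mathrm EH^{S_n}-\mathrm EF^{S_n}\|\ge c/N$ for $x=n^{-1/2}(1,\dots,1)^T$.*

*Consequently, for any sequence of unit vectors, $\Delta^H=O(N^{-1})$ if and only if $\mathrm E|X_{11}|^4<\infty$.*

**Remark 1.5.** The VESD obeys no rank inequality. For this reason [17, 18] discard the event that some entry is large, which costs extra moments. We keep the large entries and use the fact that an off-diagonal resolvent entry is an odd function of a row of $X$. Two successive uses of this parity each gain a factor $L_N^{1/2}$. Parity of indices has been exploited before, in the expansions of [17] and in the "unmatched indices" of Schnelli and Xu [14]. Here it enters through an exact identity, combined with cutoffs that are invariant under sign changes.

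Section 2 collects the tools. Section 3 reduces Theorem 1.1 to two estimates, which are proved in Sections 4 and 5. Theorem 1.4 is proved in Section 6. Appendix A contains auxiliary lemmas, Appendix B the results quoted from the literature, and Appendix C the truncation.

## 2. Main tools

Put $Y=X/\sqrt N$ and $L=4L_N$. We may assume that $M\ge3$. Since $\min(t,t^2)\ge t-1/4$, we have $3/N\le L\le4MN^{-\gamma/2}$, so we may also assume that $N$ is large. Every entry $h$ of $Y$ satisfies
$$\mathrm E\min(|h|^2,|h|^4)\le L/N .\tag{2.1}$$
Hence, for $0<s\le1$ and $k=0,1,2$,
$$\mathrm E|h|^k\mathrm I(|h|>s)\le s^{k-4}L/N,\qquad \mathrm E\min(|h|^2,|h|^3)\le\sqrt L/N.\tag{2.2}$$
The proof of Theorem 1.1 uses only (1.1) and (2.1). These conditions persist if some entries change sign or are replaced by Gaussian variables with the same first and second moments.

### 2.1. Stieltjes transform

For $z=u+\mathrm iv$ with $v>0$, let
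$$W=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad G=(W-z)^{-1},\qquad g_1=\frac1N\sum_iG_{ii},\qquad g_2=\frac1N\sum_\alpha G_{\alpha\alpha}.$$
As indices of $W$, the letters $i,j$ refer to rows of $Y$, the letters $\alpha,\beta$ to columns, and $k,l,m$ to either. We identify $x$ with $(x,0)$ and write $G_{kx}=(Gx)_k$.

For a distribution function $F$ on $[0,\infty)$, put $\tilde m_F(z)=\int z(t-z^2)^{-1}dF(t)$. This is the Stieltjes transform of the symmetric probability measure that gives mass $F(u^2)$ to $[-u,u]$. We have
$$\tilde m_{H^{S_n}}=x^*Gx,\qquad y\,\tilde m_{F^{S_n}}=g_1,\qquad g_1-g_2=(1-y)/z .$$

We shall use the Ward identity $\|Gx\|^2=\|G^*x\|^2=\Im(x^*Gx)/v$. If $q$ is column $m$ of $W$ and $R$ is the resolvent after deleting the index $m$, then for $k,l\ne m$
$$G_{mm}=\frac{-1}{z+q^*Rq},\quad G_{ml}=-G_{mm}(q^*R)_l,\quad G_{km}=-G_{mm}(Rq)_k,\quad G_{kl}=R_{kl}+\frac{G_{km}G_{ml}}{G_{mm}}.\tag{2.3}$$
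If $R$ is the resolvent after deleting a set $\mathcal I$ of indices, padded with zeros, then
$$Gx=Rx+\sum_{m\in\mathcal I}\big(x_m-(WRx)_m\big)Ge_m .\tag{2.4}$$
Deleting one index or altering one entry of $Y$ changes $G$ by a matrix of rank at most 2. It therefore changes $g_1$ and $g_2$ by at most $4/(Nv)$. We call this the *rank bound*.

Let $s_1=y\tilde m_{F_y}$ and $s_2=s_1-(1-y)/z$. These are Stieltjes transforms of positive measures of masses $y$ and 1, and the Marčenko–Pastur equation reads
$$s_1(z+s_2)=-y,\qquad s_2(z+s_1)=-1.\tag{2.5}$$
Define
$$D=z+s_1+s_2,\qquad \zeta=s_1s_2/\sqrt y,\qquad \rho=\big(|z-\sqrt a|\,|z-\sqrt b|/|z|\big)^{1/2},$$
$$\mathcal D_0=\{\sqrt a\le u\le\sqrt b,\ 0<v\le1\}\cup\{0\le u\le\sqrt b,\ v=1\}.$$
On $\mathcal D_0$, the function $\rho$ is nondecreasing in $v$, and $c\sqrt v\le\rho\le C$.

**Lemma 2.1.** *We have $|\zeta|<1$ for $v>0$. On $\mathcal D_0$, we have $|s_1|\asymp|s_2|\asymp1$ and $\Im s_1\asymp\Im s_2\asymp|D|\asymp\rho$. For any $n\times N$ matrix $Y$ and $z\in\mathcal D_0$, the quantities $\Lambda=g_1-s_1=g_2-s_2$ and $Q=y+zg_1+g_1g_2$ satisfy*
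$$Q=\Lambda(D+\Lambda),\qquad |Q|\ge c|\Lambda|(\rho+|\Lambda|).\tag{2.6}$$

*Proof.* By (2.5),
$$\Im s_1=y^{-1}|s_1|^2(v+\Im s_2),\qquad \Im s_2=|s_2|^2(v+\Im s_1),$$
which gives $|\zeta|<1$.

The size estimates are clear for $v=1$, so let $u\in[\sqrt a,\sqrt b]$. Then $|1-y|/|z|\le\sqrt b$. Thus $s_1$ and $s_2$ solve monic quadratic equations with bounded coefficients and constant terms $y$ and 1. Hence $|s_1|\asymp|s_2|\asymp1$, and then $\Im s_1\asymp\Im s_2\asymp\Im D$.

Solving the quadratic equation gives $D=z^{-1}\sqrt{z^2-a}\sqrt{z^2-b}$, so $|D|\asymp\rho$. We have $\frac12\arg(z^2-b)\in[\frac\pi4,\frac\pi2]$ and $\frac12\arg(z^2-a)-\arg z\in[0,\frac\pi4]$. Therefore $\Im D\ge|D|/\sqrt2$.

The identity in (2.6) follows from (2.5). For the inequality, note that $|D+\Lambda|\ge\Im(z+g_1+s_2)\ge c\rho$ and $|D+\Lambda|\ge|\Lambda|-C\rho$. ∎

### 2.2. A Berry–Esseen type inequality

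The following is a form of Pleijel's inversion formula; see [6]. A similar contour is used in [8].

**Lemma 2.2.** *Let $F_1,F_2$ be distribution functions on $[0,\infty)$, and let $\delta=\tilde m_{F_1}-\tilde m_{F_2}$. Let $z_0=u+\mathrm iv_0$ with $u\ge0$ and $0<v_0\le1$. Let $\mathcal C$ be the polygonal path from $\mathrm i$ through $u+\mathrm i$ to $z_0$. Then*
$$|F_1(u^2)-F_2(u^2)|\le\Big|\Im\int_{\mathcal C}\delta\,dz\Big|+Cv_0\big(|\delta(z_0)|+\Im\tilde m_{F_2}(z_0)\big).$$

*Proof.* With $\operatorname{sgn}0=1$, we have
$$\frac\pi2\operatorname{sgn}t=\arctan t+\frac t{1+t^2}+O\Big(\frac1{1+t^2}\Big).$$
Put $t=(u-\lambda)/v_0$ and integrate in $\lambda$ against the symmetric measure associated with $F$. This gives
$$\frac\pi2F(u^2)=\int_0^u\Im\tilde m_F(u'+\mathrm iv_0)\,du'-v_0\Re\tilde m_F(z_0)+O\big(v_0\Im\tilde m_F(z_0)\big).$$
The form $\tilde m_F\,dz$ is real on the imaginary axis, so the integral equals $\Im\int_{\mathcal C}\tilde m_F\,dz$. Subtract the formulas for $F_1$ and $F_2$. ∎

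### 2.3. Sign changes and expansions

**Lemma 2.3.** *Let $h_1,\dots,h_m$ be independent, and let $f$ be a bounded function with $f(-h_1,\dots,-h_m)=-f(h_1,\dots,h_m)$. Let $\mathcal A_lf$ be the odd part of $f$ in $h_l$ alone. Let $\mathrm E^l$ denote expectation after $h_1,\dots,h_{l-1}$ have been replaced by their negatives. Then $\mathrm Ef=\sum_l\mathrm E^l\mathcal A_lf$.*

*Proof.* Write $2f(h)=f(h)-f(-h)$ as a telescoping sum, changing one sign at a time. ∎

**Lemma 2.4.** *Let $h$ be an entry of $Y$ and $0<s\le1$. Suppose that $f=\sum_{k\ge0}f_k$ for $|h|\le s$, where $f_k$ is a homogeneous polynomial of degree $k$ in $h,\bar h$ whose coefficients have total modulus at most $B(2s)^{-k}$. Let $\mathcal Af$ be the odd part of $f$. Then*
$$\mathrm Ef\,\mathrm I(|h|\le s)=\mathrm E(f_0+f_1+f_2)+\mathrm Ef_3\,\mathrm I(|h|\le1)+O(Bs^{-4}L/N),\tag{2.7}$$
$$|\mathrm E\,\mathcal Af\,\mathrm I(|h|\le s)|\le CBs^{-3}\sqrt L/N.\tag{2.8}$$

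*Proof.* For (2.7), use (2.2) when $k\le2$, the bound $\mathrm E|h|^3\mathrm I(s<|h|\le1)\le L/(sN)$ when $k=3$, and (2.1) when $k\ge4$. For (2.8), use $\mathrm Eh=0$, the inequality $|h|\mathrm I(|h|>s)\le s^{-2}\min(|h|^2,|h|^3)$, and (2.2). ∎

## 3. Proof of Theorem 1.1

We work on $\mathcal D=\{z\in\mathcal D_0:v\rho\ge L\}$, where
$$3/N\le L\le v\rho\le C\rho^3,\qquad L\le Cv\le C'\rho^2.\tag{3.1}$$
Put $\mu=L/(v\rho)$ and $\vartheta=\mu+v^{1/10}$.

Fix a small absolute constant $\varepsilon>0$. We write $U\lesssim V$ if $U\le Cv^{-\kappa\varepsilon}V$, where $\kappa$ is an absolute constant independent of $\varepsilon$. Fix also a large absolute constant $K$. We say that an event holds *with high probability* (w.h.p.) if its complement has probability $O(N^{-K})$.

Next choose a large integer $p=p(\varepsilon,\gamma,K)$, and then a small constant $r_0>0$. A hat marks quantities built from the truncated entries $Y_{i\alpha}\mathrm I(|Y_{i\alpha}|\le r_0)$. Define
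$$\delta_1=\mathrm E\,x^*Gx-y^{-1}\mathrm Eg_1,\qquad \delta_2=y^{-1}(\mathrm E\hat g_1-s_1).$$
Note that $\delta_1$ involves no truncation.

**Lemma 3.1.** *On $\mathcal D$, we have $|\delta_1|\le CLv^{-7/8}$.*

**Lemma 3.2.** *On $\mathcal D$,*
$$\|\hat g_1-s_1\|_{L^{2p}}\le C\rho\min\big\{\sqrt{\mu\vartheta},\ (Nv\rho)^{-1}+L^{1/20}\big\},\tag{3.2}$$
$$y\delta_2=-\frac{\mathrm I(|\sigma|=1)}{4N}\,\frac d{dz}\log(1-\zeta^2)+O\big(L\sqrt\vartheta/v\big).\tag{3.3}$$

The logarithmic term corresponds to the mean correction in the central limit theorem of Bai and Silverstein [3]. The proof of Lemma 3.2 does not use Lemma 3.1. By (3.2) and Lemma C.1,
$$\mathrm E\,\Im g_1\le C\rho\quad\text{on }\mathcal D.\tag{3.4}$$

Let $u\in[\sqrt a,\sqrt b]$, and define $v_0$ by $v_0\,\rho(u+\mathrm iv_0)=L$. The path $\mathcal C$ lies in $\mathcal D$. Lemmas 2.2 and 3.1, together with (3.4), give
$$|\mathrm EH^{S_n}(u^2)-\mathrm EF^{S_n}(u^2)|\le CL .$$

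On the vertical part of $\mathcal C$ we have $\mu\le v_0/v$, so $\int_{\mathcal C}v^{-1}\sqrt\vartheta\,|dz|\le C$. Also $|\Im\log(1-\zeta^2)|\le\pi/2$, and $|\delta_2|\le C\rho$ by (3.2). Lemma 2.2 therefore gives
$$|\mathrm EF^{\hat S_n}(u^2)-F_y(u^2)|\le CL .$$
Adding the bound of Lemma C.1, we obtain $|\mathrm EH^{S_n}-F_y|\le CL$ on $[a,b]$.

Monotonicity extends this bound to $t>b$, and to $t<a$ when $y\le1$. If $y>1$ and $0\le t<a$, Lemma A.3 gives
$$1-1/y-CL\le\mathrm EH^{S_n}(0)\le\mathrm EH^{S_n}(t)\le\mathrm EH^{S_n}(a)\le1-1/y+CL .$$
This proves Theorem 1.1. ∎

## 4. The bound for $\delta_1$

### 4.1. Weights

Fix $z\in\mathcal D$. A *minor* is obtained from a matrix satisfying (1.1) and (2.1) by deleting a bounded number of rows and columns. The quantities $N,y,s_1,s_2,\rho$ keep their original values. A matrix is *admissible* if it is a minor with a bounded number of prescribed entries replaced by zero.

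Let $A$ be a large constant and $v_1=\min(1,Av^{1-\varepsilon})$. The *weights* of an admissible matrix are
$$d_l=1+\big(|W-u-\mathrm iv_1|^{-1}\big)_{ll},$$
and we write $\langle d^s\rangle=N^{-1}\sum_ld_l^s$. By the spectral theorem and the Cauchy–Schwarz inequality,
$$|G_{kl}|\le(v_1/v)\sqrt{d_kd_l}\lesssim\sqrt{d_kd_l}.\tag{4.1}$$
A vector $q$ is *$r$-tame* for $d$ if $|q_l|\sqrt{d_l}\le r$ for all $l$. The next lemma is proved in Appendix A.

**Lemma 4.1.** *There are constants $A$ and $r_1>0$ such that every admissible matrix has the following properties.*

(a) *W.h.p., $\max_l d_l\lesssim1/\rho$ and $\langle d^2\rangle\lesssim1$.*

(b) *Let $d'$ be the weights after deleting an index $m$. W.h.p., if column $m$ of $W$ is $r_1$-tame for $d'$, then $d_m\lesssim1$ and $d_l\lesssim d_l'$ for all $l\ne m$.*

(c) *$\mathrm E\langle d^3\rangle\lesssim1$.*

All random variables in this section are bounded in $L^2$ by an absolute power of $N$. The exceptional events therefore contribute negligibly, and we omit them. By (2.2) and (a), for $r\le1$, a row or column $q$ that is independent of $d$ satisfies
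$$\mathrm P(q\text{ is not $r$-tame for }d)\le r^{-4}L\,\mathrm E\langle d^2\rangle\lesssim r^{-4}L.\tag{4.2}$$

We apply Lemma 2.4 in the following way. Let $h=W_{kl}$, and let $G^0$ be the resolvent at $h=0$. Suppose that $|G^0_{mm'}|\le\Gamma\sqrt{d_md_{m'}}$ for some numbers $d_m\ge1$ with $d_k=1$, where $1\le\Gamma\lesssim1$. Each further order of the Neumann series in $h$ costs a factor at most $2\Gamma\sqrt{d_l}\,|h|$. Hence, if $r\le1/(32\Gamma)$, a product of at most four entries $G_{mm'}$ satisfies the hypothesis of Lemma 2.4 with
$$s=r/\sqrt{d_l},\qquad B\lesssim\prod\sqrt{d_md_{m'}}.\tag{4.3}$$
For a factor $G_{mx}$, the number $\sqrt{d_{m'}}$ is replaced by $\max_{m''\in\{m,k,l\}}|G^0_{m''x}|/\sqrt{d_{m''}}$.

Below, $\Gamma$ always comes from (4.1) and one or two applications of Lemma 4.1(b), so it does not depend on the tameness threshold. We fix $r\le\min(r_1,1/(32\Gamma))$ with $r^{-1}\lesssim1$.

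### 4.2. Off-diagonal entries

**Lemma 4.2.** *Consider a minor, a row index $i$, and a vector $x$ supported on the other row indices with $\|x\|\le1$. Let $J\ge\rho$. Suppose that $\mathrm E\,\Im x^*Rx\le J$ whenever $R$ is the resolvent after deleting row $i$ and at most one column. Then*
$$|\mathrm EG_{ix}|\lesssim L\Xi/\rho,\qquad\text{where }\ \Xi=\sqrt{J/(Nv)}.$$

*Proof.* Let $R$ and $d$ be the resolvent and the weights after deleting row $i$, and put $d_i=1$. By the Ward identity, $\mathrm E\|Rx\|^2/N\le\Xi^2$. Let $\chi$ be the indicator that row $i$ is $r$-tame for $d$.

*Step 1: inserting the cutoff.* By (2.3), (4.1) and Lemma 4.1(a), w.h.p. $|G_{ix}|\lesssim\rho^{-1}|\sum_\beta Y_{i\beta}R_{\beta x}|$. We bound $1-\chi$ by $\sum_\alpha\mathrm I(|Y_{i\alpha}|\sqrt{d_\alpha}>r)$ and separate the term $\beta=\alpha$. By (2.2), the expectation over row $i$ satisfies
$$\mathrm E_i(1-\chi)\Big|\sum_\beta Y_{i\beta}R_{\beta x}\Big|\lesssim\frac LN\sum_\alpha\Big(d_\alpha^2\frac{\|Rx\|}{\sqrt N}+d_\alpha^{3/2}|R_{\alpha x}|\Big)\le L\big(\langle d^2\rangle+\langle d^3\rangle^{1/2}\big)\frac{\|Rx\|}{\sqrt N}.$$
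The Cauchy–Schwarz inequality and Lemma 4.1 give $\mathrm E(1-\chi)|G_{ix}|\lesssim L\Xi/\rho$.

*Step 2: parity in row $i$.* The function $\chi G_{ix}$ is odd in row $i$. By Lemma 2.3,
$$\mathrm E\chi G_{ix}=\sum_\alpha\mathrm E^\alpha\chi\,\mathcal A_\alpha G_{ix}.$$
The law of $(R,d)$ is the same under every $\mathrm E^\alpha$.

Fix $\alpha$. Let $G^0$ be the resolvent at $Y_{i\alpha}=0$, and let $\chi_\alpha$ be the indicator that the rest of row $i$ is $r$-tame. W.h.p., $\chi_\alpha=1$ implies $|G^0_{kl}|\lesssim\sqrt{d_kd_l}$ for all $k,l$. By (2.4), it then also implies
$$|G^0_{ix}|+\frac{|G^0_{\alpha x}|}{\sqrt{d_\alpha}}\lesssim B_\alpha:=\Big|\sum_{\beta\ne\alpha}Y_{i\beta}R_{\beta x}\Big|+\frac{|R_{\alpha x}|}{\sqrt{d_\alpha}}.$$
Integrating first over row $i$, we find
$$\frac1N\sum_\alpha\mathrm E^\alpha d_\alpha B_\alpha^2\le\frac2N\,\mathrm E(1+\langle d\rangle)\|Rx\|^2\lesssim\Xi^2.\tag{4.4}$$

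Apply (2.7) and (4.3) to $\mathcal A_\alpha G_{ix}$ as a function of $Y_{i\alpha}$. The terms of degree at most 2 have mean zero. The errors add up to
$$\lesssim\frac LN\sum_\alpha\mathrm E^\alpha d_\alpha^2B_\alpha\lesssim L\,(\mathrm E\langle d^3\rangle)^{1/2}\,\Xi\lesssim L\Xi .$$
The cubic term is a combination of the eight products
$$\mathcal M=G^0_{ik_1}G^0_{l_1k_2}G^0_{l_2k_3}G^0_{l_3x},\qquad\{k_s,l_s\}=\{i,\alpha\}.$$
Its coefficients are nonrandom and have modulus at most $\sqrt L/N$. It remains to prove that
$$\frac1N\sum_\alpha|\mathrm E^\alpha\chi_\alpha\mathcal M|\lesssim\sqrt L\,\Xi/\rho.\tag{4.5}$$

*Step 3: changing the cutoff.* The index $\alpha$ occurs three times in $\mathcal M$, so $\mathcal M$ is odd in column $\alpha$. To use this, we need a cutoff that does not depend on the signs in that column.

Let $R'$ and $d'$ be the resolvent and the weights after deleting row $i$ and column $\alpha$, and put $d_i'=d_\alpha'=1$. Let $\chi'$ be the indicator that both $(Y_{i\beta})_{\beta\ne\alpha}$ and $(Y_{j\alpha})_{j\ne i}$ are $r'$-tame for $d'$, where $r'\le r$.

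By Lemma 4.1(b), w.h.p. $\chi'=1$ implies $d_\beta\lesssim d_\beta'$. We can therefore choose $r'$ with $1/r'\lesssim1$ so that $\chi'\le\chi_\alpha$ w.h.p. When $\chi_\alpha=1$, we have w.h.p.
$$|\mathcal M|\lesssim d_\alpha^{3/2}B_\alpha\lesssim\rho^{-1}\sqrt{d_\alpha}\,B_\alpha .$$
Thus, by (4.2),
$$|\mathrm E^\alpha(\chi_\alpha-\chi')\mathcal M|\lesssim\rho^{-1}\sqrt L\,(\mathrm E^\alpha d_\alpha B_\alpha^2)^{1/2}.$$
By (4.4), this error is allowed in (4.5).

*Step 4: parity in column $\alpha$.* Lemma 2.3 gives
$$\mathrm E^\alpha\chi'\mathcal M=\sum_{j\ne i}\mathrm E^{\alpha,j}\chi'\mathcal A_j\mathcal M,$$
and the law of $(R',d')$ is unaffected by the sign changes.

Let $G^{00}$ be the resolvent at $Y_{i\alpha}=Y_{j\alpha}=0$. Suppose that the remaining entries of row $i$ and column $\alpha$ are $r'$-tame. We restore first $\alpha$ and then $i$, using Lemma 4.1(b) each time. This gives $|G^{00}_{kl}|\lesssim\sqrt{d_k'd_l'}$ w.h.p. By (2.4), the bound (4.3) for $\mathcal M$, as a function of $Y_{j\alpha}$, holds with
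$$B\lesssim B_j':=\Big|\sum_{\beta\ne\alpha}Y_{i\beta}R'_{\beta x}\Big|+\Big|\sum_{j'\ne i,j}\bar Y_{j'\alpha}R'_{j'x}\Big|+\frac{|R'_{jx}|}{\sqrt{d_j'}} .$$
As in (4.4), $N^{-1}\sum_j\mathrm E^{\alpha,j}d_j'B_j'^2\lesssim\Xi^2$. Hence (2.8) yields
$$|\mathrm E^\alpha\chi'\mathcal M|\lesssim\frac{\sqrt L}N\sum_j\mathrm E^{\alpha,j}d_j'^{3/2}B_j'\lesssim\sqrt L\,(\mathrm E\langle d'^2\rangle)^{1/2}\,\Xi\lesssim\sqrt L\,\Xi .$$
This proves (4.5). ∎

### 4.3. Diagonal entries

**Lemma 4.3.** *For any minor and any row indices $i,j$, we have $|\mathrm EG_{ii}-\mathrm EG_{jj}|\lesssim L/\rho$.*

*Proof.* If rows $i$ and $j$ are both Gaussian, the two expectations coincide by symmetry. It is therefore enough to show that making one row $j$ Gaussian changes $\mathrm EG_{ii}$ by $\lesssim L/\rho$, where now $i=j$ is allowed.

Let $d$ be the weights after deleting row $j$, with $d_j=1$. Let $\chi$ be the indicator that row $j$ is $r$-tame. By (4.1), (4.2) and Lemma 4.1(a), we have $\mathrm E(1-\chi)|G_{ii}|\lesssim L/\rho$ under both laws.

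In $\mathrm E\chi G_{ii}$, replace the entries $Y_{j\alpha}$ one at a time. At each step use (2.7) and (4.3), with $B\lesssim d_i\lesssim1/\rho$. The terms of degree at most 2 agree for the two laws. The errors add up to $\lesssim L\rho^{-1}\mathrm E\langle d^2\rangle\lesssim L/\rho$.

Each cubic term is at most $(\sqrt L/N)|\mathrm E\chi_\alpha\mathcal M|$. Here $\chi_\alpha$ is the indicator that the rest of row $j$ is $r$-tame, and
$$\mathcal M=G^0_{ik_1}G^0_{l_1k_2}G^0_{l_2k_3}G^0_{l_3i},\qquad\{k_s,l_s\}=\{j,\alpha\}.$$
The index $j$ occurs three or five times, so $\chi_\alpha\mathcal M$ is odd in the rest of row $j$. Lemma 2.3, (2.8) and (4.3) give
$$|\mathrm E\chi_\alpha\mathcal M|\lesssim\frac{\sqrt L}{N\rho}\sum_\beta\mathrm E\,d_\alpha^{3/2}d_\beta^{3/2}.$$
The cubic terms therefore add up to $\lesssim L\rho^{-1}\mathrm E\langle d^{3/2}\rangle^2\lesssim L/\rho$. ∎

### 4.4. Proof of Lemma 3.1

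Let $J_k$ be $\rho$ plus the supremum of $\mathrm E\,\Im x^*Gx$, taken over all minors of the given matrix with at most $k$ indices deleted and all unit vectors $x$ on their row indices.

Consider such a minor. Apply Lemma 4.2 to $x-x_ie_i$ for each $i$, and sum the squares. This bounds the operator norm of the off-diagonal part of the upper left block of $\mathrm EG$. Together with Lemma 4.3, it shows that this block differs from its average diagonal entry times the identity by a matrix of norm
$$\lesssim\frac L\rho\sqrt{J_{k+2}/v}.\tag{4.6}$$

By (3.4), the rank bound and $L\le v\rho$, it follows that
$$J_k\lesssim\rho+\sqrt{vJ_{k+2}}.$$
Starting from $J_6\le C/v$, we obtain $J_4\lesssim1$, and then $J_2\lesssim\rho+\sqrt v\le C\rho$. Now (4.6) with $k=0$ gives
$$|\delta_1|\lesssim L(\rho v)^{-1/2}\le CLv^{-3/4}.$$
Since $\varepsilon$ is small, the lemma follows. ∎

## 5. The bound for $\delta_2$

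In this section all quantities refer to the truncated matrix, and we drop the hats. We use a recursive moment estimate of the kind developed in [9, 10].

### 5.1. Proof of (3.2)

Let $h=Y_{i\alpha}$, and let $\partial,\bar\partial$ be the derivatives in $h,\bar h$. Then $\partial G_{kl}=-G_{ki}G_{\alpha l}$ and $\bar\partial G_{kl}=-G_{k\alpha}G_{il}$. By (2.2), truncation changes the first two moments of $h$ by $O(L/N)$. Taylor's formula therefore gives
$$\mathrm E\,hf(h)=N^{-1}\mathrm E(\bar\partial+\sigma\partial)f(h)+\mathcal E,\tag{5.1}$$
$$|\mathcal E|\le\frac{CL}N\big(|f(0)|+|\nabla f(0)|\big)+C\,\mathrm E\Big[\Big(|h|^3+\frac{|h|}N\Big)\sup_{|h'|\le|h|}|\nabla^2f(h')|\Big].$$
Here $\mathrm E(|h|^3+|h|/N)\le C\sqrt L/N$ and $\mathrm E(|h|^4+|h|^2/N)\le CL/N$.

By Lemma C.2, we may estimate $\mathcal E$ on the event that all entries of $G$ are $\lesssim1$ for every value $|h|\le r_0$. This event is independent of $h$. Its complement contributes negligibly if $r_0$ is small in terms of $p$.

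With $\Lambda$ and $Q$ as in Lemma 2.1, put
$$\varrho=\rho+|\Lambda|,\qquad\psi=\frac\varrho{Nv},\qquad Z=|Q|+\psi,\qquad I_{i\alpha}=\Im(G_{ii}+G_{\alpha\alpha}).$$
We have $\Im g_1+\Im g_2\le C\varrho$, and hence $\|G\|_{\rm HS}^2\le CN\varrho/v$.

When $h$ varies, $\Lambda$ changes by at most $4/(Nv)\le C\rho$, and $Q$ changes by at most $C\psi$. So $\varrho,\psi,Z$ change by bounded factors. By the resolvent and Ward identities, $I_{i\alpha}$ changes by a factor $\lesssim1$, and the entries of $G$ are Lipschitz in $h$ with constant $\lesssim1$. We may thus bound $\mathcal E$ through the values at $h=0$, integrate over $h$, and return to the actual values.

We have $\partial\Lambda=-(G^2)_{\alpha i}/(2N)$ and $\bar\partial\Lambda=-(G^2)_{i\alpha}/(2N)$. The Ward identity gives $|\nabla\Lambda|+|\nabla^2\Lambda|\lesssim I_{i\alpha}/(Nv)$, so $|\nabla Q|+|\nabla^2Q|\lesssim\psi I_{i\alpha}$. For $\phi=Q^{p-1}\bar Q^p$ it follows that
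$$|\nabla\phi|+|\nabla^2\phi|\lesssim\psi I_{i\alpha}Z^{2p-2}.$$
The exponent hidden in $\lesssim$ does not depend on $p$. Moreover, every second derivative of $G_{\alpha i}$ contains a factor $G_{i\alpha}$ or $G_{\alpha i}$, and the average modulus of these factors over $(i,\alpha)$ is at most $C\sqrt\psi$.

Now use the identity $y+zg_1=N^{-1}\sum_{i,\alpha}Y_{i\alpha}G_{\alpha i}$, and apply (5.1) to $f=G_{\alpha i}\phi$. With $T=N^{-1}\sum_{i,\alpha}G_{\alpha i}^2$, we obtain
$$\mathrm EQ\phi=-\frac\sigma N\mathrm ET\phi+\frac1{N^2}\sum_{i,\alpha}\mathrm EG_{\alpha i}(\bar\partial+\sigma\partial)\phi+\mathcal R,\tag{5.2}$$
$$|\mathcal R|\lesssim\mathrm E\big[(L+\sqrt{L\psi})Z^{2p-1}+\sqrt L\,\varrho\psi Z^{2p-2}\big].$$

The two main terms carry no factor $v^{-\varepsilon}$. Indeed, $|T|/N\le C\psi$, and
$$N^{-2}\sum_{i,\alpha}|G_{\alpha i}||\nabla Q|\le C\varrho N^{-3}\|G\|_{\rm HS}\|G^2\|_{\rm HS}\le C\psi^2 .$$
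For a suitable absolute constant $\kappa$, put
$$\omega=\frac1{Nv}+v^{-\kappa\varepsilon}\Big(\frac L\rho+\frac{L^{1/4}}{\sqrt{Nv}}\Big).$$
We have shown that
$$\mathrm E|Q|^{2p}\le C\,\mathrm E\big[\omega\varrho Z^{2p-1}+(\omega\varrho)^2Z^{2p-2}\big].$$
Since $Z\le|Q|+\omega\varrho$, Young's inequality gives $\|Q\|_{L^{2p}}\le C\omega\|\varrho\|_{L^{2p}}$. By (2.6), $\|\Lambda\|_{L^{2p}}\le C\omega$.

Finally, (3.1) gives $L^2/\rho^4\le C\mu v$ and $\sqrt L/\rho\le CL^{1/6}$. For small $\varepsilon$, therefore,
$$\omega^2/\rho^2\le C\mu\vartheta,\qquad\omega/\rho\le C\big((Nv\rho)^{-1}+L^{1/20}\big).$$
This proves (3.2). In particular, $\|\varrho\|_{L^2}\le C\rho$ and $\|\Lambda\|_{L^2}\le C\rho\vartheta$.

### 5.2. Proof of (3.3)

Repeat (5.2) with $\phi=1$. The remainder is $\lesssim L\sqrt{\rho/v}$, hence $O(\rho\vartheta L/v)$. By (3.2), $\mathrm E|\Lambda|^2$ obeys the same bound. Thus (2.6) gives
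$$\mathrm E\Lambda=-\frac{\sigma\,\mathrm ET}{ND}+O(L\vartheta/v).\tag{5.3}$$

*Case $|\sigma|<1$.* Put $T_1=N^{-1}\sum_{i,j}G_{ji}^2$ and $f_{j\alpha}=\sum_iG_{ji}G_{\alpha i}$. The identity $(W-z)G=I$ gives
$$zT=\frac1N\sum_{j,\alpha}\bar Y_{j\alpha}f_{j\alpha},\qquad zT_1+g_1=\frac1N\sum_{j,\alpha}Y_{j\alpha}f_{j\alpha}.$$
Apply (5.1) and its conjugate, with derivatives taken in $Y_{j\alpha}$. We have
$$N^{-2}\sum_{j,\alpha}\partial f_{j\alpha}=-g_1T+O\Big(\frac\varrho{Nv^2}\Big),\qquad N^{-2}\sum_{j,\alpha}\bar\partial f_{j\alpha}=-g_2T_1+O\Big(\frac\varrho{Nv^2}\Big),$$
because the other terms are at most $N^{-2}\|G\|\|G\|_{\rm HS}^2$.

The function $f_{j\alpha}$ and its first two derivatives are $\lesssim I_{j\alpha}/v$, so the Taylor remainders add up to $\lesssim\sqrt L\rho/v$. Also $|T|+|T_1|\le C\varrho/v$ and $|\mathrm Eg_1|\le C$. Replacing $g_1,g_2$ by $s_1,s_2$, we get
$$(z+s_1)\mathrm ET+\bar\sigma s_2\mathrm ET_1=O(\vartheta\rho/v),\qquad\sigma s_1\mathrm ET+(z+s_2)\mathrm ET_1=O(\vartheta\rho/v).$$
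The determinant of this system is $\sqrt y\,\zeta^{-1}(1-|\sigma|^2\zeta^2)$, which is bounded away from 0. Hence $\mathrm ET=O(\vartheta\rho/v)$, and (5.3) gives (3.3).

*Case $|\sigma|=1$.* After multiplying $X$ by a constant of modulus 1, the entries are real and $\sigma=1$. Then
$$T=N^{-1}\operatorname{tr}S_n(S_n-z^2)^{-2}=\tfrac12(g_1'+g_1/z).$$
If $v\le1/2$, we have $|\mathrm E\Lambda|\le C\rho\vartheta$ and $|\mathrm E\Lambda''|\le C\rho/v^2$ on the segment from $z$ to $z+\mathrm iv$. A difference quotient with step $v\min(1,\sqrt\vartheta)$ gives $|\mathrm E\Lambda'|\le C\rho\sqrt\vartheta/v$. For $v>1/2$ this bound is trivial. Hence
$$\mathrm ET=\frac{(zs_1)'}{2z}+O(\rho\sqrt\vartheta/v).$$
By (2.5), $zs_1=-y-\sqrt y\,\zeta$ and $zD=\sqrt y(\zeta^{-1}-\zeta)$. Therefore
$$\frac{(zs_1)'}{2zD}=\frac14\,\frac d{dz}\log(1-\zeta^2),$$
and (3.3) follows from (5.3). ∎

## 6. Proof of Theorem 1.4

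*Part 1.* Monotone convergence gives $NL_N\to\infty$. Put $\theta=N\,\mathrm E\min(|Y_{11}|^2,|Y_{11}|^3)$. For every fixed $t>0$,
$$\theta\le tN^{-1/2}+\big(L_N\,\mathrm E|X_{11}|^2\mathrm I(|X_{11}|>t)\big)^{1/2}.$$
Hence $\theta^2=o(L_N)$. We take $z=\mathrm i$, so that $\|G\|\le1$.

We first show that the off-diagonal entries are negligible. Let $x_i=0$ and $\|x\|\le1$. The odd part of $G_{ix}$ in $Y_{i\alpha}$ is odd in the rest of column $\alpha$. Two applications of Lemma 2.3 therefore give
$$\mathrm EG_{ix}=\sum_\alpha\sum_{j\ne i}\mathrm E^{\alpha,j}\mathcal A_j\mathcal A_\alpha G_{ix}.$$

Use (2.4) with $\mathcal I=\{i,j,\alpha\}$. It shows that all derivatives of $G_{ix}$ of order at most 6 in $Y_{i\alpha},Y_{j\alpha}$ are bounded by $CB$, where
$$B=|x_j|+\sum_{m\in\mathcal I}|(WRx)_m| .$$
The quantity $B$ does not depend on these two entries, and its mean is at most $|x_j|+3N^{-1/2}$. Taylor's formula in each of the two entries bounds each summand by $C(\theta/N)^2(|x_j|+N^{-1/2})$.

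Thus $|\mathrm EG_{ix}|\le C\theta^2/\sqrt N$. The entries $\mathrm EG_{ii}$ are all equal, so for every unit vector $x$,
$$|\mathrm E\,x^*Gx-y^{-1}\mathrm Eg_1|\le C\theta^2=o(L_N).\tag{6.1}$$

We turn to the diagonal. Let $q^*$ be the first row of $Y$, and let $Y'$ consist of the other rows. By (2.3), $G_{11}=\mathrm i/(1+Z)$, where $Z=q^*\Sigma q$ and $\Sigma=(I+Y'^*Y')^{-1}$. Put $\Phi(t)=\min(t^2,|t|)$, which satisfies $\Phi(s+t)\le4\Phi(s)+4\Phi(t)$. Since $0\le\mathrm EZ\le1$,
$$\mathrm E\frac1{1+Z}-\frac1{1+\mathrm EZ}=\mathrm E\frac{(Z-\mathrm EZ)^2}{(1+\mathrm EZ)^2(1+Z)}\ge c\,\mathrm E\Phi(Z-\mathrm EZ).$$

Write $Z-\mathrm EZ=U+V$, where $U=\sum_\alpha U_\alpha$ and $U_\alpha=\Sigma_{\alpha\alpha}(|q_\alpha|^2-1/N)$. The term $V$ consists of the off-diagonal part of $Z$ and the fluctuation of $N^{-1}\operatorname{tr}\Sigma$. Each row changes this normalized trace by $O(1/N)$, so $\mathrm EV^2\le C/N$.

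The function $\Psi(t)=e^{-t}-1+t$ is comparable to $\Phi$ on $[-1,\infty)$, where $U$ and all $U_\alpha$ take their values. Given $Y'$, the $U_\alpha$ are independent and centered, so
$$\mathrm E[\Psi(U)\mid Y']=\prod_\alpha\big(1+\mathrm E[\Psi(U_\alpha)\mid Y']\big)-1\ge c\sum_\alpha\Sigma_{\alpha\alpha}^2\,\mathrm E\Phi(|q_\alpha|^2-1/N).$$
Jensen's inequality gives $\mathrm E\Sigma_{\alpha\alpha}\ge1/(1+y)$, and $\mathrm E\Phi(|q_\alpha|^2)=L_N/N$. Hence $\mathrm E\Phi(Z-\mathrm EZ)\ge cL_N-C/N$.

The rank bound gives $\mathrm EZ=\mathrm E\Im g_2+O(1/N)$, so
$$\mathrm E\Im g_1-\frac y{1+\mathrm E\Im g_2}\ge cL_N-C/N .$$
By (2.5), the left side vanishes when $g_1,g_2$ are replaced by $s_1,s_2$. Therefore $|\mathrm Eg_1-s_1|\ge cL_N$ for large $N$. With (6.1), we obtain
$$\Delta^H\ge\Big|\int\frac{d(\mathrm EH^{S_n}-F_y)(t)}{1+t}\Big|\ge cL_N .$$

*Parts 2 and 3.* In the expansion of a power of $S_n$, a term has mean zero unless each of its entries occurs at least twice. This gives
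$$\mathrm ES_n^2=\Big(1+y+\frac{\mathrm E|X_{11}|^4-2}N\Big)I_n,\qquad\mathrm E(S_n^3)_{12}=\frac{2\,\big|\mathrm E|X_{11}|^2X_{11}\big|^2}{N^2}.$$
The second moment of $F_y$ is $1+y$. So the two distributions in part 2 have second moments that differ by at least $c/N$. The same holds for the third moments in part 3. By Lemma B.1(e), we may replace $t^k$ by $\min(t,C)^k$ with an exponentially small error. Integration by parts finishes the proof. ∎

## Appendix A

This appendix contains the auxiliary lemmas and the proof of Lemma 4.1.

**Lemma A.1.** *Fix $\eta\in(0,1)$ and $c_1,K'>0$. The following holds for every sufficiently small constant $r>0$ and large $N$.*

*Let $R$ be a nonrandom square matrix of size comparable to $N$, and let $d_l\ge1$ and $t>0$ satisfy*
$$|R_{kl}|\le\sqrt{d_kd_l},\qquad\|Re_l\|^2,\ \|R^*e_l\|^2\le d_l/t,\qquad\langle d^2\rangle\Big(L+\frac1{Nt}\Big)\le N^{-c_1}.$$
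*Let $h_l$, $l\in\mathcal I$, be independent centered variables of variance $1/N$ that satisfy (2.1). Put $q_l=h_l\mathrm I(|h_l|\sqrt{d_l}\le r)$ for $l\in\mathcal I$, and $q_l=0$ otherwise. Then, with probability at least $1-N^{-K'}$,*
$$\Big|q^*Rq-\frac1N\sum_{l\in\mathcal I}R_{ll}\Big|\le\eta,\qquad|(Rq)_l|+|(q^*R)_l|\le\eta\sqrt{d_l}\quad\text{for all }l .$$

*Proof.* By (2.1) and (2.2), for $l\in\mathcal I$,
$$|\mathrm Eq_l|\le Cd_l^{3/2}L/N,\qquad\big|\mathrm E|q_l|^2-1/N\big|\le Cd_lL/N,\qquad\mathrm E|q_l|^4\le L/N .$$

Consider an adapted sum with three properties: its terms are bounded by $r$, the moduli of its conditional means add up to $o(1)$, and its conditional variances add up to $O(N^{-c_1/2})$. By Lemma B.1(a), if $r$ is small, the sum has modulus at most $\eta/4$ outside an event of probability $N^{-K'-2}$.

This applies to $d_l^{-1/2}\sum_kR_{lk}q_k$ over any fixed range of $k$, to the corresponding sums for $R^*$, and to $\sum_lR_{ll}(|q_l|^2-\mathrm E|q_l|^2)$. The bias of the diagonal part is $O(L\langle d^2\rangle)=o(1)$.

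It remains to treat $\sum_l\bar q_la_l$, where $a_l=\sum_{k<l}R_{lk}q_k$; the other triangular part is handled in the same way. We already know that $|a_l|\le\sqrt{d_l}$ with the required probability. The vector $N^{-1/2}(a_l)_l$ equals $\sum_kq_kb_k$, where the $b_k$ are nonrandom and $\|b_k\|^2\le d_k/(Nt)$. By Lemma B.1(b), its norm is at most $C_sN^{1/s-c_1/2}$ in $L^s$ for every $s\ge2$. Hence $N^{-1}\sum_l|a_l|^2\le N^{-c_1/2}$ with the required probability.

Stop the sum $\sum_l\bar q_la_l$ just before either of these predictable bounds fails. The stopped sum has the three properties above. ∎

The next estimate is of a known type; compare Rudelson and Vershynin [13]. We include a proof for complex entries.

**Lemma A.2.** *Let $\xi$ have independent coordinates with mean 0, variance 1 and $(2+\gamma)$-th moments at most $M$. For every nonrandom, nonzero, positive semidefinite matrix $B$,*
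$$\mathrm P(\xi^*B\xi\le c\operatorname{tr}B)\le C\exp(-c\operatorname{tr}B/\|B\|).$$

*Proof.* We may assume that $\operatorname{tr}B/\|B\|$ is large. Let $Z$ be the difference of two independent copies of $\xi$. Then $\mathrm P(\|B^{1/2}\xi\|\le s)^2\le\mathrm P(\|B^{1/2}Z\|\le2s)$.

The moment assumptions give a constant $C_1$ such that each $l$ belongs to $\mathcal J=\{l:1\le|Z_l|\le C_1\}$ with probability at least $c$. By Chernoff's bound, $\sum_{l\in\mathcal J}B_{ll}\ge c\operatorname{tr}B$ outside an event of the allowed probability.

Multiply the $Z_l$ by independent random signs, and condition on everything except the signs in $\mathcal J$. As a function of these signs, the norm is convex and $C_1\|B\|^{1/2}$-Lipschitz. Its mean square is at least $\sum_{l\in\mathcal J}B_{ll}$. Lemma B.1(c) shows first that its median is at least $c\sqrt{\operatorname{tr}B}$, and then gives the claim. ∎

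**Proof of Lemma 4.1.** Let $\mathcal T=\{2^kv_1:k\ge0\}\cap(0,1]$, so that $|\mathcal T|\le C\log(2/v)$. For real $\lambda$, we have $|\lambda-\mathrm iv_1|^{-1}\le1+C\sum_{t\in\mathcal T}t/(\lambda^2+t^2)$. Hence
$$d_l\le2+C\sum_{t\in\mathcal T}\Im G_{ll}(u+\mathrm it).\tag{A.1}$$

Let $t\in\mathcal T$ and $\rho_t=\rho(u+\mathrm it)\ge\rho$. Then $t\rho_t\ge AL$ and $Nt\rho_t\ge cN^{\varepsilon/2}$. For the second bound, consider $v\le N^{-1/2}$ and $v>N^{-1/2}$ separately.

Let $\eta>0$ be a small constant. We combine (3.2) and Markov's inequality with Lemma C.1 and the rank bound. Since $p$ is large, taking $A$ large shows that every admissible matrix satisfies, w.h.p.,
$$|g_1-s_1|+|g_2-s_2|\le\eta\rho_t\quad\text{at }u+\mathrm it,\text{ for all }t\in\mathcal T.\tag{A.2}$$

(a) Use (2.3) at $u+\mathrm it$. By (A.2), the block of $\Im R$ on the coordinates of $q$ that are not identically zero has trace at least $cN\rho_t$. Its norm is at most $1/t$. Lemma A.2 gives $\Im q^*Rq\ge c\rho_t$ w.h.p., and so $\max_l|G_{ll}|\le C/\rho_t$. With (A.2), this yields $N^{-1}\sum_l(\Im G_{ll})^2\le C$. By (A.1),
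$$\max_ld_l\le C\rho^{-1}\log(2/v),\qquad\langle d^2\rangle\le C\log^2(2/v).$$

(b) By the last bound, $\langle d'^2\rangle\le C\log^2N$ w.h.p. So Lemma A.1 applies at each $t\in\mathcal T$, conditionally on the matrix with $m$ deleted. Let $r_1$ be the threshold it provides. If column $m$ is $r_1$-tame, then (2.3), (A.2) and $|z+s_1|\asymp|z+s_2|\asymp1$ give $|G_{mm}|\le C$ and $|G_{ll}|\le Cd_l'$ at $u+\mathrm it$. Now use (A.1).

(c) By (a), (b) and (4.2), $\mathrm Ed_m^3\lesssim1+L\rho^{-3}$. This is bounded, by (3.1). ∎

**Lemma A.3.** *If $y>1$, then $\mathrm EH^{S_n}(0)\ge1-1/y-CL$.*

*Proof.* We may assume that $n-N\ge C_1NL$ with $C_1$ large, since otherwise the bound is trivial. Let $\Pi$ be a nonrandom projection of rank $k>n-N$, let $w$ be a unit vector in its range, and let $\xi$ be a column of $X$. Put $\nu=NL/k$, so that $L+1/k\le C\nu$ and $\nu\le1$. We claim that
$$\mathrm E\frac{|w^*\xi|^2}{\|\Pi\xi\|^2}\le\frac{1+C\nu}k,\tag{A.3}$$
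where the ratio is read as 1 if $\Pi\xi=0$.

The ratio never exceeds 1. Let $\varphi(t)=1/\max(t,c_0)$, with $c_0$ small. By Lemma A.2, it suffices to prove
$$\mathrm E|w^*\xi|^2\varphi(\|\Pi\xi\|^2/k)\le1+C\nu .$$

Let $Z_l$ be $\xi_l\mathrm I(|\xi_l|\le\sqrt N)$ minus its mean. By (2.2), the vector of these means has norm $O(L)$, and $\mathrm E|w^*\xi|^2\mathrm I(\max_l|\xi_l|>\sqrt N)\le CL$. So we may replace $\xi$ by $Z$ at a cost $O(L)$. We have $1-CL\le\mathrm E|Z_l|^2\le1$ and $\mathrm E|Z_l|^4\le Ck\nu$.

Let $\eta_l$ be $\min(|Z_l|^2,k)$ minus its mean, and put
$$U=|w^*Z|^2,\qquad V_1=\frac1k\sum_l\Pi_{ll}\eta_l,\qquad V_2=\frac1k\sum_{l\ne m}\Pi_{lm}\bar Z_lZ_m .$$
Then $\|\Pi Z\|^2/k\ge1-C\nu+V_1+V_2$, and therefore
$$\varphi(\|\Pi Z\|^2/k)\le1+C\nu-V_1-V_2+CV_1^2+CV_2^2 .$$

Expanding the products gives $\mathrm EU\le1$, $|\mathrm EUV_1|\le C\nu$ and $|\mathrm EUV_2|\le2\|\Pi-\operatorname{diag}\Pi\|/k\le2/k$. Since $\mathrm E\eta_l^2\le Ck\nu$, $|\eta_l|\le k$ and $\sum_l\Pi_{ll}^2\le k$, it also gives
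$$\mathrm EUV_1^2\le\mathrm EV_1^2+\frac{\max_l\mathrm E|Z_l|^2\eta_l^2}{k^2}+\frac2{k^2}\Big(\sum_l|w_l|\Pi_{ll}\|\eta_l\|_{L^2}\Big)^2\le C\nu .$$

In $(w^*Z)V_2$, the terms with three distinct indices have a sum with second moment at most $6/k$, by orthogonality. The remaining terms have a sum with $L^2$ norm at most
$$\frac2k\sum_l|w_l|\big(\Pi_{ll}\mathrm E|Z_l|^4\big)^{1/2}\le C\sqrt\nu .$$
Thus $\mathrm EUV_2^2\le C\nu$, and (A.3) follows.

Now start with $\Pi=I_n$ and reveal the columns one by one. At each step remove the direction $\Pi\xi$ from the range of $\Pi$, or any direction if $\Pi\xi=0$. The final range lies in $\ker S_n$. Applying (A.3) conditionally, with $w=\Pi x/\|\Pi x\|$, we get
$$\mathrm EH^{S_n}(0)\ge\prod_{k=n-N+1}^n\Big(1-\frac1k-\frac{CNL}{k^2}\Big)\ge\frac{n-N}n\Big(1-\frac{CNL}{n-N}\Big).\qquad∎$$

## Appendix B

We use the following known results.

**Lemma B.1.**

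(a) (Freedman [7].) *Let $U$ be a sum of real martingale differences bounded by $r$, whose conditional variances add up to at most $s$. Then $\mathrm P(U\ge t)\le(es/(rt))^{t/r}$ for $t>0$.*

(b) (Rosenthal's inequality; see [12].) *For independent centered vectors $U_k$ in a Hilbert space and $s\ge2$,*
$$\mathrm E\Big\|\sum_kU_k\Big\|^s\le C_s\Big[\Big(\sum_k\mathrm E\|U_k\|^2\Big)^{s/2}+\sum_k\mathrm E\|U_k\|^s\Big].$$

(c) (Talagrand [15].) *A convex $\ell$-Lipschitz function of independent uniform signs deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16\ell^2)}$.*

(d) ([4], Theorem A.44.) *For $n\times N$ matrices $Y_1,Y_2$, we have $\|F^{Y_1Y_1^*}-F^{Y_2Y_2^*}\|\le n^{-1}\operatorname{rank}(Y_1-Y_2)$.*

(e) ([16], Theorem 4.4.5.) *If the entries of $X$ are independent, centered and uniformly bounded, and $y\le\tau^{-1}$, then $\mathrm P(\|S_n\|>C)\le Ce^{-cN}$.*

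## Appendix C

This appendix treats the truncation at level $r_0$. No centralization or rescaling is needed.

**Lemma C.1.** *The number $\mathcal N$ of entries with $|Y_{i\alpha}|>r_0$ satisfies $\mathrm E\mathcal N\le CNL$, and $\mathcal N\le C(NL+\log N)$ w.h.p. Moreover,*
$$\|\mathrm EF^{S_n}-\mathrm EF^{\hat S_n}\|\le CL,\qquad|g_1-\hat g_1|\le4\mathcal N/(Nv).$$

*Proof.* The bound on the mean follows from (2.2). The tail bound follows from $\mathrm Ee^{\mathcal N}\le\exp((e-1)\mathrm E\mathcal N)$. The last two claims follow from Lemma B.1(d) and the rank bound. ∎

**Lemma C.2.** *For any $K'$, the following holds if $r_0$ is small enough. For each $z\in\mathcal D$, with probability at least $1-N^{-K'}$, all entries of $\hat G$ have modulus at most $Cv^{-2\varepsilon}$. On the same event, this bound persists when any one entry of $\hat Y$ is given an arbitrary value of modulus at most $r_0$.*

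*Proof.* We drop the hats and descend through dyadic scales, an idea used in [5]. Let $\Gamma(t)=\max_{k,l}|G_{kl}(u+\mathrm it)|$. The Ward identity gives $|\partial_tG_{kl}|\le(\Im G_{kk}\Im G_{ll})^{1/2}/t$. Hence, for $t\le t'$,
$$\Gamma(t)\le\frac{t'}t\,\Gamma(t'),\qquad|G_{kk}(u+\mathrm it)|\ge\frac t{t'}\,|G_{kk}(u+\mathrm it')|.\tag{C.1}$$

Choose $B\ge2$ so that $|z+s_1|$ and $|z+s_2|$ lie in $[2/B,B/2]$ on $\mathcal D_0$. Let $v_*=\max(v,N^{-1+\varepsilon})$. We show that, at all heights $t=2^kv_*\le1$ with $k\ge0$,
$$\Gamma(t)\le B,\qquad\min_l|G_{ll}(u+\mathrm it)|\ge1/B.\tag{C.2}$$

Suppose that (C.2) holds at height $2t$. By (C.1) and (2.3), we have $\Gamma(t)\le2B$, and every resolvent at height $t$ with one index deleted has entries bounded by $d=2B+8B^3$. At the top height, where $t>1/2$, these bounds are trivial.

For each index, condition on the matrix with that index deleted, on the event that its resolvent entries are bounded by $d$. Apply Lemma A.1 with constant weights $d$ and $r=r_0\sqrt d$. With the rank bound, we obtain at $z=u+\mathrm it$
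$$-1/G_{ii}=z+g_2+O(\eta),\qquad-1/G_{\alpha\alpha}=z+g_1+O(\eta).$$
Multiplying the first relation by $G_{ii}$ and summing gives $|Q|\le CB\eta$. By (2.6), $|\Lambda|\le C\sqrt{B\eta}$.

For small $\eta$, all diagonal entries therefore have modulus in $[1/B,B]$. By (2.3) and Lemma A.1, the off-diagonal entries are at most $B\eta\sqrt d\le B$. This proves (C.2) at height $t$. Lemma A.1 is used $O(N\log N)$ times, so the total failure probability is at most $N^{-K'}$ for small $r_0$.

If $8Br_0\le1$, the resolvent identity shows that $\Gamma(v_*)\le2B$ after one entry is changed. Finally, apply (C.1) and note that $v_*/v\le Cv^{-2\varepsilon}$. ∎

## References

[1] Bai, Z. D. (1993). Convergence rate of expected spectral distributions of large random matrices. II. Sample covariance matrices. *Ann. Probab.* **21** 649–672.

[2] Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* **35** 1532–1572.

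[3] Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32** 553–605.

[4] Bai, Z. D. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

[5] Cacciapuoti, C., Maltsev, A. and Schlein, B. (2015). Bounds for the Stieltjes transform and the density of states of Wigner matrices. *Probab. Theory Related Fields* **163** 1–59.

[6] Erdős, L. and Schröder, D. (2016). Fluctuations of functions of Wigner matrices. arXiv:1610.07084.

[7] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

[8] Götze, F. and Tikhomirov, A. N. (2014). Rate of convergence of the expected spectral distribution function to the Marchenko–Pastur law. arXiv:1412.6284.

[9] He, Y., Knowles, A. and Rosenthal, R. (2016). Isotropic self-consistent equations for mean-field random matrices. arXiv:1611.05364.

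[10] Lee, J. O. and Schnelli, K. (2018). Local law and Tracy–Widom limit for sparse random matrices. *Probab. Theory Related Fields* **171** 543–616.

[11] Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

[12] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

[13] Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015** 9594–9617.

[14] Schnelli, K. and Xu, Y. (2021). Convergence rate to the Tracy–Widom laws for the largest eigenvalue of sample covariance matrices. arXiv:2108.02728.

[15] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81** 73–205.

[16] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

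[17] Xi, H., Yang, F. and Yin, J. (2020). Convergence of eigenvector empirical spectral distribution of sample covariance matrices. *Ann. Statist.* **48** 953–982.

[18] Xia, N., Qin, Y. and Bai, Z. D. (2013). Convergence rates of eigenvector empirical spectral distribution of large dimensional sample covariance matrix. *Ann. Statist.* **41** 2572–2607.
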